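# Lifelong Learning with Branching Experts and Hidden Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Branching makes the experts problem harder when losses are adversarial, but not when they are i.i.d. Wu, Hong and Lu (2021) showed that a sequence of i.i.d. tasks brings the difficulty back. We ask how this difficulty depends on the lengths of the tasks, and whether the learner needs to know which task it is facing. Suppose that there are $N$ experts, at most $M$ branching steps, and tasks of lengths $T_1\ge T_2\ge\cdots$, which an adversary interleaves adaptively without ever revealing a task label. We prove that, for all values of these parameters, the minimax pseudo-regret is of order
$$
\sum_{k\le M}\min\Big\{T_k,\sqrt{T_k\ln\tfrac{eN}{k}}\Big\}+\min\Big\{T_{>M},\sqrt{T_{>M}\,M\ln\tfrac{eN}{M}}\Big\},\qquad T_{>M}=\sum_{k>M}T_k .
$$
One polynomial-time algorithm, given only the horizon, attains this rate. The lower bound holds even for labeled, consecutive tasks with a common best expert, so hiding and interleaving the tasks costs only a constant factor. We also determine the minimax rate of stochastic lifelong learning with branching representations and predictors, for every sequence of task lengths.

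**Keywords:** Branching Experts; Lifelong Learning; Hidden Tasks; Chaining

## 1. Introduction

In prediction with expert advice, a learner repeatedly chooses among $N$ experts and then sees their losses. Over $T$ steps it can keep its regret to the best expert within $\mathcal O(\sqrt{T\log N})$. The branching experts problem (Gofer et al., 2013) drops the assumption that all the experts are available from the start. Experts that have behaved alike so far are shown to the learner as one representative, and new representatives appear when a group comes apart.

The cost of this restriction depends on where the losses come from. Against an adversary, $M$ branching steps multiply the regret by about $\sqrt M$. With i.i.d. losses they cost nothing. Wu, Hong and Lu (2021) found a case in between: $K$ consecutive i.i.d. tasks can force a factor of about $\sqrt{\min\{K,M\}}$, even when the tasks share a best expert.

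Their learner is told when a task begins, and their bounds count all tasks alike. Consider instead a service that receives requests from one large population and many small ones, mixed together and unlabeled. Each population may separate experts that looked identical on all the others. Should a small population cost as much as a large one? If not, can the learner pay the smaller price without knowing which requests belong to which population? We answer both questions by finding the minimax regret for every list of task lengths.

### 1.1. Related Works

#### 1.1.1. Branching and growing sets of experts

Gofer et al. (2013) and Cohen and Mannor (2017) treat adversarial losses, and Hazan et al. (2016) treat i.i.d. losses. Wu, Hong and Lu (2021) give one algorithm with regret $\mathcal O(\sqrt{TM\log N})$ in the first case and $\mathcal O(\sqrt{T\log N})$ in the second, together with gap-dependent bounds. Mourtada and Maillard (2017) compete with sequences of experts that switch only to newly arrived ones. We use their idea of passing weight to newcomers.

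#### 1.1.2. Unknown mixtures of distributions

The closest results without task labels concern a known hypothesis class of VC dimension $d$. Wu, Grama and Szpankowski (2023) let an adversary draw each instance from one of $K$ unknown distributions, and obtain regret $\mathcal O(\sqrt{KTd\log T})$. They exploit the fact that hypotheses which have long agreed on a distribution are unlikely to disagree on it soon. Our Lemma 8 is a version of this principle. Blanchard (2025) handles smoothed adversaries with an unknown base measure through a recursion of covers. For $K$ distributions, this gives $\sqrt{KTd}$ up to logarithmic factors. Both bounds scale with $\sqrt{KT}$, however unevenly the distributions are used. For a fixed set of experts, corrupted i.i.d. losses were studied by Amir et al. (2020) and Ito (2021).

#### 1.1.3. Chaining and second-order updates

Stacking learners at different scales is known as algorithmic chaining (Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017), and Blanchard (2025) also uses such a stack. Our layers run a variant of Prod (Cesa-Bianchi et al., 2007). A negative quadratic term in each layer cancels a positive one in the next, a device we borrow from Chen et al. (2021).

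#### 1.1.4. Lifelong Learning

In the model of Wu, Wang and Lu (2019), an action consists of a representation shared by all tasks and a predictor specific to each task. Wu, Hong and Lu (2021) add branching. In the stochastic setting without gaps, with $N_G$ representations and $N_H$ predictors, they prove the bounds
$$
\mathcal O\big(\sqrt{T(M\log N_G+\log T)}+\sqrt{TK\log N_H}\big)\quad\text{and}\quad\Omega\big(\sqrt{TK'\log(N_G/K')}+\sqrt{TK\log N_H}\big),
$$
where $K'=\min\{K,M\}$. Our lower bounds follow their idea of letting the best representation branch when a new task starts. Interleaved tasks with labels, but without branching, were considered by Herbster et al. (2020).

### 1.2. Roadmap

Section 3 gives our algorithm for hidden tasks. Section 4 adds predictors, Section 5 treats drifting distributions, and Section 6 gives the lower bounds. The table lists some cases of the minimax rate, for sufficiently large $T$.

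| Task lengths | Order of the minimax regret |
|---|---|
| One task | $\sqrt{T\ln N}$ |
| $K$ equal tasks | $\sqrt{TK'\ln(eN/K')}$ |
| $T$ tasks of length one (adversarial losses) | $\sqrt{TM\ln(eN/M)}$ |
| One long task and $C\le T/2$ tasks of length one | $\sqrt{T\ln N}+\min\{C,\sqrt{CM\ln(eN/M)}\}$ |
| $T_k\asymp Tk^{-\alpha}$, with $2\le M\le\sqrt N$ | $\sqrt{T\ln N}$ times $1$ if $\alpha>2$, $\ln M$ if $\alpha=2$, and $M^{1-\alpha/2}$ if $1<\alpha<2$ |

The gain over bounds that only count tasks or branching steps can be polynomial. Take one long task, $\sqrt T$ tasks of length $T^{1/4}$, and $M=T^{1/4}$. Then $\sqrt{TM}=T^{5/8}$ and $\sqrt{TK}\approx T^{3/4}$, while our regret is $\mathcal O(\sqrt{T\log N})$.

### 1.3. Contribution

Conceptually, we show that the price of branching is governed by the square roots of the task lengths, and that task labels do not lower it. With labels and known lengths, one can get within a factor $\sqrt{\log N}$ of our rate by simple means: run a separate learner on each of the $M$ longest tasks, and an adversarial learner on the rest. Our algorithm attains the exact rate without being able to separate the tasks.

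Technically, we prove a deterministic bound that charges the learner for approximating a comparator at many scales at once. The tasks enter only in the analysis, where they determine the approximations. Our bounds are worst-case over the task distributions, and we do not pursue gap-dependent rates.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. Let $H$ be a set of $N\ge2$ experts. The environment maintains active sets $H_0\subseteq H_1\subseteq\cdots\subseteq H_T\subseteq H$, with $|H_0|=1$, and representative maps $\pi_t:H\to H_t$. Each $\pi_t$ is the identity on $H_t$, and $\pi_s\circ\pi_t=\pi_s$ for $s\le t$.

At step $t$, the learner sees $H_t$, along with the parent $\pi_{t-1}(h)$ and the past losses of each new expert $h$. It plays a distribution $p_t$ on $H_t$, and then observes a loss function $\ell_t:H\to[0,1]$ on $H_t$. We call $t$ a branching step if $H_t\ne H_{t-1}$. There are at most $M$ branching steps, where $1\le M<N$.

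Fix $\varepsilon\ge0$. Experts $h$ and $i$ *disagree* at step $t$ if $|\ell_t(h)-\ell_t(i)|>\varepsilon$. We adopt the cover assumption of Wu, Hong and Lu (2021). Statements about minimax rates refer to $\varepsilon=0$.

**Assumption 2.1** *For all $i\in H$ and all $t$, the experts $i$ and $\pi_t(i)$ do not disagree at any step before $t$.*

In the *hidden task* setting, there are unknown distributions $\mathcal D_1,\dots,\mathcal D_K$ on $[0,1]^H$ and unknown lengths $T_1\ge\cdots\ge T_K$ with sum $T$. Put $T_k=0$ for $k>K$. At each step, the environment chooses $\pi_t$ and a task $k_t$ based on the past, using task $k$ exactly $T_k$ times in all. Let $\mathcal F_t$ denote the history up to and including these choices and $p_t$. Given $\mathcal F_t$, the loss $\ell_t$ has law $\mathcal D_{k_t}$. The learner never sees $k_t$, and its pseudo-regret is
$$
R_T=\max_{i\in H}\ \mathbb E\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big).
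$$

To state our bounds, let $\psi(x,\lambda)=\min\{x,\sqrt{x\lambda}\}$ and $\lambda_k=\ln(eN/k)$, and define
$$
\Psi(N,M)=\sum_{k=1}^{M}\psi(T_k,\lambda_k)+\psi(T_{>M},M\lambda_M).
$$
The function $\psi(\cdot,1)$ is subadditive, so $\Psi(N,M)\ge\sqrt T$.

Let $\varphi(m)=m\ln(eN/m)$ for $0<m\le N$, with $\varphi(0)=0$ and $\varphi(m)=N$ for $m>N$. This function is nondecreasing, and
$$
\varphi(m)\le m\lambda_a\qquad\text{whenever }1\le a\le\min\{m,N\}.\tag{1}
$$
All constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Next, we describe lifelong learning. Losses are now functions on $G\times H$, where $G$ is a set of $N_G$ representations and $H$ is a set of $N_H$ predictors. The representations branch as above, with active sets $G_t$, maps $\pi_t$, and at most $M_G$ branching steps, where $1\le M_G<N_G$. Each $g\in G_t$ has a nonempty set $H_t^g$ of active predictors, with $H_t^g\supseteq H_s^{\pi_s(g)}$ for $s\le t$. The learner plays an active pair $(g_t,h_t)$, and can see all losses so far of the active pairs.

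**Assumption 2.2** *For all $g\in G$, $h\in H$ and $\tau<t$, we have $|\ell_\tau(g,h)-\ell_\tau(\pi_t(g),h)|\le\varepsilon$.*

**Assumption 2.3** *For all $g\in G_t$ and $h\in H$, some $h'\in H_t^g$ satisfies $|\ell_\tau(g,h)-\ell_\tau(g,h')|\le\varepsilon$ for all $\tau<t$.*

Tasks may still be interleaved adaptively. Because the comparator uses a different predictor in each task, the learner is here told $k_t$ before acting. Let $\mu_k$ be the mean of $\mathcal D_k$, and let $\mu_k(g)=\min_h\mu_k(g,h)$. The lifelong pseudo-regret is
$$
\max_{g\in G}\ \mathbb E\sum_{t=1}^T\big(\ell_t(g_t,h_t)-\mu_{k_t}(g)\big).
$$
Our upper bounds do not require one representation to be best in every task.

## 3. Learning with hidden tasks

An expert can be approximated by following its representatives and updating the representative only occasionally. Frequent updates give an accurate approximation that is expensive to learn, while rare updates give a crude but cheap one. Tasks of different lengths call for different tradeoffs. We therefore use several levels, each of which learns to improve on a cruder approximation.

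**Algorithm 1.** Number the experts $1,2,\dots$ in order of appearance, breaking ties arbitrarily, so that $H_t=[N_t]$. Let $J$ be the least integer with $256^J>T$, and let $\eta_j=16^{-j}$.

For each active expert $h$ and each level $j\in\{0,\dots,J\}$, there is a sub-learner $(j,h)$. It is created when $h$ appears, and it proposes a distribution $p_t^{j,h}$ on $H_t$. The sub-learner $(0,h)$ always proposes $h$. For $j\ge1$, the sub-learner $(j,h)$ keeps a weight $W^{j,h}(a)$ for each active $a\ge h$, starting from $W^{j,h}(h)=1$.

At the start of a step, we process the new experts in order. When expert $n$ appears, each $a<n$ passes a fraction $(n-a+1)^{-2}$ of its weight to $n$, in every existing sub-learner. The sub-learners $(j,n)$ are then created. After all new experts are processed, we set
$$
p_t^{j,h}=\frac{\sum_a W^{j,h}(a)\,p_t^{j-1,a}}{\sum_a W^{j,h}(a)},
$$
and play $p_t=p_t^{J,1}$. On seeing $\ell_t$, we update
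$$
W^{j,h}(a)\leftarrow W^{j,h}(a)\,\big(1-\eta_jz-\eta_j^2z^2\big),\qquad\text{where } z=\langle p_t^{j-1,a},\ell_t\rangle-\ell_t(h).\tag{2}
$$

The algorithm needs only $T$. It uses neither the parents nor the past losses of new experts. The distribution $p_t$ can be computed from the top level down, and the losses of the sub-learners from the bottom level up. The time is therefore $\mathcal O(N^2\log T)$ per step and per new expert.

**Regret bounds.** For $S\subseteq\{2,\dots,N_T\}$, let $S(t)$ be the largest element of $S\cup\{1\}$ that is active at step $t$. Thus $S(\cdot)$ starts at expert $1$ and switches to each element of $S$ when it appears. The following bound, proved in Appendix A.1, holds for every loss sequence, so the sets in it may be chosen in hindsight.

**Theorem 1** *Let $i\in H$ and $\{2,\dots,N_T\}\supseteq S_0\supseteq S_1\supseteq\cdots\supseteq S_J=\emptyset$. Let $D_j$ be the number of steps $t$ with $|\ell_t(S_j(t))-\ell_t(i)|>\varepsilon$. Then Algorithm 1 satisfies*
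$$
\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big)\le\mathcal O\Big(\sqrt T+\sum_{j=0}^J\big(16^j\varphi(|S_j|)+16^{-j}D_j\big)+\varepsilon T\Big).
$$

We apply this to a slightly more general environment. Before a step, it may decide to choose $\ell_t$ arbitrarily, subject to Assumption 2.1, instead of drawing it from a task. The learner is not told of this decision. The next theorem is proved in Appendix A.2.

**Theorem 2** *Let $0\le K\le N$. Suppose that at most $C\le T$ steps are arbitrary, and that the others come from $K$ hidden tasks, with task $k$ used at most $T_k$ times, where $T\ge T_1\ge\cdots\ge T_K$. Then Algorithm 1 satisfies*
$$
R_T\le\mathcal O\Big(\sqrt T+\sum_{k=1}^K\psi(T_k,\lambda_k)+\psi(C,M\lambda_M)+\varepsilon T\Big).
$$

Treating all tasks after the $M$ longest as arbitrary gives our main upper bound.

**Corollary 3** *In the hidden task setting, with any number of tasks of any lengths, Algorithm 1 satisfies $R_T\le\mathcal O(\Psi(N,M)+\varepsilon T)$.*

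The proof uses $M$ only to bound how often the comparator's own representative changes. Also,
$$
T_{>M}\le\sqrt{T_M}\sum_k\sqrt{T_k}\le\frac1M\Big(\sum_k\sqrt{T_k}\Big)^2,
$$
so for every $M$ we have
$$
\Psi(N,M)\le2\sqrt{\ln(eN)}\,\sum_k\sqrt{T_k}.\tag{3}
$$
Branching thus costs only a constant factor whenever $\sum_k\sqrt{T_k/T}$ is bounded, regardless of the number of tasks.

## 4. Lifelong learning with interleaved tasks

To learn representations with Algorithm 1, we must attach a predictor to each of them. This needs care. Two nearly identical representations could be given different predictors, and would then appear to disagree all the time. We avoid this by changing predictors rarely and letting new representations inherit them.

**Algorithm 2.** Suppose that step $t$ is the $n$-th step of task $k$, with $2^r<n\le2^{r+1}$ for an integer $r\ge0$. Let $\sigma(t)\le t$ be the step immediately after the $2^r$-th step of task $k$.

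For $g\in G$, put $g'=\pi_{\sigma(t)}(g)$. Let $h_t(g)$ be the predictor in $H^{g'}_{\sigma(t)}$ that, paired with $g'$, has the least loss on the first $2^r$ steps of task $k$. Ties are broken by a fixed rule. On the first step of a task, put $\sigma(t)=0$ and let $h_t(g)$ be a fixed initial predictor.

We run Algorithm 1 on $G$ with the losses $\tilde\ell_t(g)=\ell_t(g,h_t(g))$, draw $g_t\sim p_t$, and play $(g_t,h_t(g_t))$. We prove the following in Appendix B.1.

**Theorem 4** *For any task lengths and any adaptive interleaving, the lifelong pseudo-regret of Algorithm 2 is at most*
$$
\mathcal O\Big(\Psi(N_G,M_G)+\sum_{k=1}^K\psi(T_k,\ln N_H)+\varepsilon T\Big).
$$

## 5. Drifting case

Algorithm 1 never sees the tasks, so we may invent them for the analysis. Any way of writing the loss distributions as mixtures of common components gives a regret bound. As an example, we prove the following in Appendix B.2.

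**Corollary 5** *Suppose that the losses are independent, with $\ell_t\sim\mathcal P_t$ and $\sum_{t<T}\|\mathcal P_{t+1}-\mathcal P_t\|_{\mathrm{TV}}\le V$. Then Algorithm 1 satisfies*
$$
R_T\le\mathcal O\big(\sqrt{T\ln N}\,(1+\sqrt V\log T)+\varepsilon T\big).
$$

A sequence of $K$ consecutive tasks has $V\le K-1$, so Theorem 6 below shows that the factor $\sqrt V$ is needed in general. We do not know whether the factor $\log T$ is needed.

## 6. Lower Bounds

### 6.1. Hidden tasks

The following theorem, proved in Appendix C.1, matches Corollary 3.

**Theorem 6** *Let $N>M\ge1$, and fix any task lengths. For every learner, there is an instance with $\varepsilon=0$ on which $R_T=\Omega(\Psi(N,M))$. This holds even if the tasks are consecutive, the learner knows their labels and lengths, and one expert has minimal mean loss in every task.*

### 6.2. Lifelong learning

The next theorem, proved in Appendix C.2, matches Theorem 4.

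**Theorem 7** *Let $N_G>M_G\ge1$ and $N_H\ge1$, and fix any task lengths. For every learner, there is an instance with $\varepsilon=0$ and consecutive tasks on which the lifelong pseudo-regret is*
$$
\Omega\Big(\Psi(N_G,M_G)+\sum_{k=1}^K\psi(T_k,\ln N_H)\Big).
$$
*In this instance, one representation minimizes $\mu_k(\cdot)$ for every $k$.*

## References

Idan Amir, Idan Attias, Tomer Koren, Roi Livni, and Yishay Mansour. Prediction with corrupted expert advice. In *NeurIPS*, 2020.

Moïse Blanchard. Agnostic smoothed online learning. In *STOC*, 2025.

Nicolò Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Nicolò Cesa-Bianchi, Pierre Gaillard, Claudio Gentile, and Sébastien Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

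Liyu Chen, Haipeng Luo, and Chen-Yu Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

Alon Cohen and Shie Mannor. Online learning with many experts. arXiv:1702.07870, 2017.

Pierre Gaillard and Sébastien Gerchinovitz. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

Eyal Gofer, Nicolò Cesa-Bianchi, Claudio Gentile, and Yishay Mansour. Regret minimization for branching experts. In *COLT*, 2013.

Elad Hazan, Tomer Koren, Roi Livni, and Yishay Mansour. Online learning with low rank experts. In *COLT*, 2016.

Mark Herbster, Stephen Pasteris, and Lisa Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020.

Shinji Ito. On optimal robustness to adversarial corruption in online decision problems. In *NeurIPS*, 2021.

Jaouad Mourtada and Odalric-Ambrym Maillard. Efficient tracking of a growing number of experts. In *ALT*, 2017.

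Changlong Wu, Ananth Grama, and Wojciech Szpankowski. Online learning in dynamically changing environments. In *COLT*, 2023.

Yi-Shan Wu, Yi-Te Hong, and Chi-Jen Lu. Lifelong learning with branching experts. In *ACML*, 2021.

Yi-Shan Wu, Po-An Wang, and Chi-Jen Lu. Lifelong optimization with low regret. In *AISTATS*, 2019.

## Appendix A. Proofs in Section 3

### A.1. Proof of Theorem 1

Define
$$
r_{j,t}=\langle p_t^{j,S_j(t)},\ell_t\rangle-\ell_t(i),\qquad d_{j,t}=\ell_t(S_j(t))-\ell_t(i).
$$
Then $r_{0,t}=d_{0,t}$, and the regret is $\sum_tr_{J,t}$.

**One sub-learner.** Fix $j\ge1$, and write $\eta=\eta_j$, $x_t=r_{j,t}-d_{j,t}$ and $z_t=r_{j-1,t}-d_{j,t}$. For $h\in S_j\cup\{1\}$, let $I_h=\{t:S_j(t)=h\}$. If $I_h$ is nonempty, it is an interval that begins at the first step in which $(j,h)$ is updated. Let $\mathcal W$ be the total weight of $(j,h)$ at the end of $I_h$. We bound $\mathcal W$ from both sides.

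Passing weight does not change the total. At a step $t\in I_h$, the weighted mean of the numbers $z$ in (2) is $x_t$, and so the weighted mean of their squares is at least $x_t^2$. Hence
$$
\ln\mathcal W\le-\sum_{t\in I_h}(\eta x_t+\eta^2x_t^2).\tag{4}
$$

For the other direction, let $h=a_0<a_1<\cdots<a_m$ be the elements of $S_{j-1}\cup\{1\}$ that are at least $h$ and have appeared by the end of $I_h$. Here we use $S_j\subseteq S_{j-1}$. Follow the weight along this sequence.

- The move from $a_{s-1}$ to $a_s$ carries a fraction $(a_s-a_{s-1}+1)^{-2}$.
- While we stay at one element, the transfers to other experts leave at least a fraction $\prod_{n\ge2}(1-n^{-2})=1/2$.
- At step $t$ we are at $S_{j-1}(t)$, whose weight is multiplied by $1-\eta z_t-\eta^2z_t^2$.

We have $\ln(1-v)\ge-v-v^2$ for $|v|\le1/2$. Since $|z_t|\le1$ and $\eta\le1/16$, this gives
$$
\ln\mathcal W\ge-\kappa_h-\sum_{t\in I_h}(\eta z_t+3\eta^2z_t^2),\qquad \kappa_h=(m+1)\ln2+2\sum_{s=1}^m\ln(a_s-a_{s-1}+1).\tag{5}
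$$

**One level.** The sequences used for different $h$ are disjoint. Let $\gamma$ range over the $|S_{j-1}|$ gaps between consecutive elements of $S_{j-1}\cup\{1\}$. These gaps sum to at most $N$, so concavity gives
$$
\sum_h\kappa_h\le\ln2+\sum_\gamma\ln\big(2(\gamma+1)^2\big)\le1+3\sum_\gamma\ln(e\gamma)\le1+3\varphi(|S_{j-1}|).
$$
Combining (4) and (5) and summing over $h$, we get
$$
\sum_t(x_t+\eta x_t^2)\le\frac{1+3\varphi(|S_{j-1}|)}{\eta}+\sum_t(z_t+3\eta z_t^2).\tag{6}
$$

**All levels.** Let $F_j=\sum_t(r_{j,t}+\frac{\eta_j}{2}r_{j,t}^2)$. We have
$$
x_t^2\ge\tfrac12r_{j,t}^2-d_{j,t}^2,\qquad z_t^2\le2r_{j-1,t}^2+2d_{j,t}^2,\qquad 6\eta_j\le\tfrac12\eta_{j-1}.
$$
The terms linear in $d_{j,t}$ cancel in (6), and we obtain
$$
F_j\le F_{j-1}+16^j\big(1+3\varphi(|S_{j-1}|)\big)+7\cdot16^{-j}\sum_td_{j,t}^2 .
$$
Moreover, $\sum_td_{j,t}^2\le\sum_t|d_{j,t}|\le D_j+\varepsilon T$, and so $F_0\le\frac32(D_0+\varepsilon T)$. The regret is at most $F_J$, and $16^J\le16\sqrt T$. Summing over $j$ proves the theorem. ∎

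### A.2. Proof of Theorem 2

The only probabilistic ingredient is the following lemma. It says that after two experts first disagree, they disagree only a few more times, provided we stop counting in each task once its number of samples has doubled. The bound does not depend on the number of tasks.

Fix $h,i\in H$. Let $X_t=1$ if step $t$ belongs to a task and $h,i$ disagree at $t$, and let $X_t=0$ otherwise. Let $\tau$ be the first step with $X_\tau=1$, or $T+1$ if there is none. Let $n_k$ be the number of steps of task $k$ before $\tau$. Define $Z_h$ as the number of steps $t$ with $X_t=1$ that are among the first $2n_{k_t}$ steps of their task.

**Lemma 8** *We have $\mathbb E[(3/2)^{Z_h}]\le3$. Consequently, for any fixed $m\ge1$ and any random set $A\subseteq H$ with $|A|\le m$, we have $\mathbb E\sum_{h\in A}Z_h\le3\varphi(m)$.*

**Proof** Let $q^{(k)}$ be the probability that $h$ and $i$ disagree under $\mathcal D_k$. Put $q_t=\mathbb E[X_t\mid\mathcal F_t]$, which is $q^{(k_t)}$ on task steps and $0$ on arbitrary steps. Let
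$$
Q=\sum_{t<\tau}q_t=\sum_kn_kq^{(k)}.
$$
Since $(1-q)e^q\le1$, the process $\mathbf 1\{\tau>s\}\exp(\sum_{t\le s}q_t)$ is a nonnegative supermartingale. It starts at $1$, and its maximum is $e^Q$. Ville's inequality gives $\Pr(Q\ge x)\le e^{-x}$, and hence $\mathbb Ee^{Q/2}\le2$.

Let $b_t$ indicate that $t>\tau$ and that $t$ is a task step among the first $2n_{k_t}$ steps of its task. Then $b_t$ is $\mathcal F_t$-measurable, $\sum_tb_tq_t\le Q$, and $Z_h\le1+\sum_tb_tX_t$. Also,
$$
\mathbb E\big[(3/2)^{b_tX_t}\mid\mathcal F_t\big]=1+b_tq_t/2\le e^{b_tq_t/2}.
$$
Condition on the history through step $\tau$, which determines $Q$. The product $\prod_t(3/2)^{b_tX_t}e^{-b_tq_t/2}$ has conditional mean at most $1$, so $(3/2)^{\sum_tb_tX_t}$ has conditional mean at most $e^{Q/2}$. This proves the first claim.

For the second, enlarge $A$ to have exactly $m'=\min\{\lfloor m\rfloor,N\}$ elements. Two applications of Jensen's inequality give
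$$
\mathbb E\sum_{h\in A}Z_h\le m'\,\mathbb E\log_{3/2}\Big(\frac1{m'}\sum_{h\in H}(3/2)^{Z_h}\Big)\le m'\log_{3/2}\frac{3N}{m'}\le3\varphi(m).\qquad∎
$$

Now fix the comparator $i$, and call $\pi_0(i),\dots,\pi_T(i)$ its *lineage*. If $\pi_{t+1}(i)\in H_t$, then $\pi_{t+1}(i)=\pi_t(i)$. So the lineage changes only by moving to a newly revealed expert. It is nondecreasing in the learner's numbering and changes at most $M$ times.

We choose the sets of Theorem 1 inside the lineage. Let $\Phi=\varphi(M)=M\lambda_M$. Call level $j$ *fine* if $256^j\Phi\le C$, and *coarse* otherwise. Level $J$ is coarse.

**Fine levels.** Let $S_j$ be the whole lineage except expert $1$, so that $S_j(t)=\pi_t(i)$. If $\pi_t(i)$ and $i$ disagree at a step $t<T$, then Assumption 2.1 forces $\pi_{t+1}(i)\ne\pi_t(i)$. Thus $D_j\le M+1\le2\Phi$.

If there are any fine levels, then $\Phi\le C$, and their total contribution to Theorem 1 is
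$$
\mathcal O\Big(\Phi\sum_{j\text{ fine}}16^j\Big)=\mathcal O\big(\sqrt{C\Phi}\big)=\mathcal O\big(\psi(C,\Phi)\big).
$$

**Coarse levels.** Let $a_j$ be the largest $k\in[K]$ with $T_k\ge256^j\lambda_k$, or $0$ if there is none. If $a_j\ge1$, define
$$
u_j=256^j\lambda_{a_j},\qquad m_j=\sum_{k\le a_j}\Big(1+\log_2\frac{T_k}{u_j}\Big).
$$
For $k\le a_j$ we have $T_k\ge T_{a_j}\ge u_j$, so $m_j\ge a_j$.

Call a step a *cut* of level $j$ if it immediately follows the $2^r$-th step of a task $k\le a_j$, for some integer $r$ with $2^r\ge u_j$. There are at most $m_j$ cuts, and none if $a_j=0$. Set
$$
A_j=\{\pi_s(i):s\text{ is a cut of level }j\},\qquad S_j=A_j\setminus\{1\}.
$$
The sequence $a_j$ is nonincreasing, and $u_{j+1}\ge256u_j$ whenever both are defined. Hence the sets $S_j$ are nested. Also $a_J=0$, so $S_J=\emptyset$.

We claim that
$$
D_j\le C+\sum_{k>a_j}T_k+2u_ja_j+\sum_{h\in A_j}Z_h,\tag{7}
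$$
where the last two terms are absent if $a_j=0$. Call step $t$ *safe* if it is the $n$-th step of a task $k\le a_j$ with $n>2u_j$. The first three terms of (7) bound the number of steps that are not safe.

For a safe step, choose $r$ with $2^r<n\le2^{r+1}$, and let $\sigma(t)\le t$ be the step after the $2^r$-th step of task $k$. Since $2^r>u_j$, this step is a cut. The expert $\pi_{\sigma(t)}(i)$ therefore belongs to $A_j$ and is active at step $t$. As the lineage is nondecreasing,
$$
S_j(t)=\pi_s(i)\in A_j\qquad\text{for some }s\ge\sigma(t).\tag{8}
$$
By Assumption 2.1, the expert $h=S_j(t)$ does not disagree with $i$ before $\sigma(t)$. In the definition of $Z_h$, we thus have $n_k\ge2^r\ge n/2$. If $h$ and $i$ disagree at step $t$, then this step is counted in $Z_h$. This proves (7).

By (1), $\varphi(m_j)\le m_j\lambda_{a_j}$. We also have $16^{-j}u_ja_j\le16^jm_j\lambda_{a_j}$. Together with (7) and Lemma 8, these give
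$$
\mathbb E\big[16^j\varphi(|S_j|)+16^{-j}D_j\big]\le16^{-j}C+16^{-j}\sum_{k>a_j}T_k+6\cdot16^jm_j\lambda_{a_j},\tag{9}
$$
where the last term is absent if $a_j=0$.

**Summing over the coarse levels.** We treat the three terms of (9) in turn.

On coarse levels, $16^{-j}C\le\min\{C,\sqrt{C\Phi}\}$. The first terms form a geometric series, so their sum is $\mathcal O(\psi(C,\Phi))$.

If $k>a_j$, then $T_k<256^j\lambda_k$, and so $16^{-j}T_k\le\psi(T_k,\lambda_k)$. By another geometric sum, task $k$ contributes $\mathcal O(\psi(T_k,\lambda_k))$ to the second terms.

If $k\le a_j$, then $\lambda_{a_j}\le\lambda_k$ and $\lambda_{a_j}\le u_j\le T_k$. Put $y_j=T_k/u_j\ge1$. Then
$$
16^j\lambda_{a_j}=\sqrt{u_j\lambda_{a_j}}\le\psi(T_k,\lambda_k)/\sqrt{y_j}.
$$
The contribution of task $k$ to the third terms is therefore at most
$$
6\,\psi(T_k,\lambda_k)\sum_{j:\,a_j\ge k}\frac{1+\log_2y_j}{\sqrt{y_j}}=\mathcal O\big(\psi(T_k,\lambda_k)\big),
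$$
because consecutive values of $y_j$ differ by a factor of at least $256$.

Taking expectations in Theorem 1 completes the proof. ∎

## Appendix B. Proofs in Sections 4 and 5

### B.1. Proof of Theorem 4

Fix $g^*\in G$. The pseudo-regret against $g^*$ equals
$$
\mathbb E\sum_t\big(\langle p_t,\tilde\ell_t\rangle-\tilde\ell_t(g^*)\big)+\mathbb E\sum_t\big(\mu_{k_t}(g^*,h_t(g^*))-\mu_{k_t}(g^*)\big).\tag{10}
$$

**Representations.** Say that $g$ and $g'$ disagree at step $t$ if $|\ell_t(g,h)-\ell_t(g',h)|>\varepsilon$ for some $h\in H$. With this definition, Assumption 2.2 becomes Assumption 2.1. The conditional probability of a disagreement depends only on the task, so Lemma 8 holds unchanged.

Apply Theorem 1 to the losses $\tilde\ell_t$, with the sets of Appendix A.2, treating all tasks after the $M_G$ longest as arbitrary. To reuse the bounds on $D_j$, we need one implication: if $|\tilde\ell_t(S_j(t))-\tilde\ell_t(g^*)|>\varepsilon$, then $S_j(t)$ and $g^*$ disagree at step $t$. It is needed only on fine levels and at safe steps of coarse levels.

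In both cases, $S_j(t)=\pi_s(g^*)$ for some $s\ge\sigma(t)$. On fine levels we take $s=t$, and at safe steps we use (8). It follows that $\pi_{\sigma(t)}(S_j(t))=\pi_{\sigma(t)}(g^*)$. The two representations thus use the same predictor at step $t$, which gives the implication. So the first term of (10) is at most $\mathcal O(\Psi(N_G,M_G)+\varepsilon T)$.

**Predictors.** If $N_H=1$, the second term of (10) is zero, so assume $N_H\ge2$. Each task label is chosen before the corresponding loss is drawn, so the successive losses of task $k$ are i.i.d. For $2^r<T_k$, let $\hat\mu$ be the average of the first $2^r$ of them.

Let $\hat h$ be the predictor assigned to $g^*$ on the next steps of task $k$, of which there are at most $2^r$ before the predictor is recomputed. Using Assumption 2.2 twice and Assumption 2.3 once, we get $\hat\mu(g^*,\hat h)\le\min_h\hat\mu(g^*,h)+3\varepsilon$. By Hoeffding's maximal inequality,
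$$
\mathbb E\big[\mu_k(g^*,\hat h)-\mu_k(g^*)\big]\le2\,\mathbb E\max_h|\hat\mu(g^*,h)-\mu_k(g^*,h)|+3\varepsilon\le\sqrt{2\ln(2N_H)/2^r}+3\varepsilon.
$$
Summing over the steps of task $k$, and charging $1$ for its first step, gives $\mathcal O(\sqrt{T_k\ln N_H}+\varepsilon T_k)$. The contribution of the task is also at most $T_k$. Summing over $k$ proves the theorem. ∎

### B.2. Proof of Corollary 5

Split $[T]$ recursively into nearly equal halves, down to single steps. For each resulting interval $I$, let $\nu_I$ be the largest measure lying below every $\mathcal P_t$ with $t\in I$. Let $V_I$ be the sum of $\|\mathcal P_{t+1}-\mathcal P_t\|_{\mathrm{TV}}$ over $t,t+1\in I$.

If $f_t$ are densities with respect to a common measure and $s=\min I$, then
$$
\min_{t\in I}f_t\ge f_s-\sum_{t,t+1\in I}(f_t-f_{t+1})_+ .
$$
Hence $\nu_I$ has mass at least $1-V_I$.

Put $\rho_{[T]}=\nu_{[T]}$. For any other interval $I$, with parent $I'$, put $\rho_I=\nu_I-\nu_{I'}\ge0$. Let $w_I$ be the mass of $\rho_I$, so that $w_I\le V_{I'}$ below the root. By telescoping, $\mathcal P_t=\sum_{I\ni t}\rho_I$.

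We can therefore generate the losses in two stages. First, independently for each $t$, draw a label $I\ni t$ with probability $w_I$. Then draw $\ell_t$ from $\rho_I/w_I$. Given the labels, this is a hidden task instance, and its lengths satisfy $\mathbb ET_I=|I|w_I$. Corollary 3, inequality (3) and Jensen's inequality give
$$
R_T\le\mathcal O\Big(\sqrt{\ln N}\sum_I\sqrt{|I|w_I}+\varepsilon T\Big).
$$
The root contributes at most $\sqrt T$ to the sum. At each of the other $\lceil\log_2T\rceil$ depths, we have $\sum_I|I|\le T$ and $\sum_Iw_I\le2V$. By the Cauchy–Schwarz inequality, each such depth contributes at most $\sqrt{2TV}$. ∎

## Appendix C. Proofs in Section 6

We first record a standard lower bound.

**Lemma 9** *Let $n\ge2$, $P\ge1$ and $\delta=\frac14\min\{1,\sqrt{(\ln n)/P}\}$. Among $n$ candidates, a uniformly random one, $\theta$, has Bernoulli losses with mean $\frac12-\delta$. The other candidates have Bernoulli losses with mean $\frac12$, and all these losses are independent given $\theta$. Any further action has loss $1$. Then the expected regret of every learner against $\theta$ over $P$ steps is at least $\psi(P,\ln n)/20$.*

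**Proof** Let $\mathbb P_0$ be the law under which all candidates have mean $\frac12$. Before any step, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ has second moment at most $(1+4\delta^2)^P\le n^{1/4}$. Let $E_\theta$ be the event that the learner plays $\theta$ at that step. By the Cauchy–Schwarz and Jensen inequalities,
$$
\frac1n\sum_\theta\mathbb P_\theta(E_\theta)\le\frac{n^{1/8}}n\sum_\theta\sqrt{\mathbb P_0(E_\theta)}\le n^{-3/8}<\frac45 .
$$
Each step therefore costs at least $\delta/5$ in expectation. ∎

### C.1. Proof of Theorem 6

**Phases.** Let $L=\lceil M/2\rceil$, so that $L\le N/2$. For $k\in[L]$, phase $k$ consists of the tasks $k,k+L,k+2L,\dots$, run consecutively. Its length $P_k$ is at least $T_k$. Since the lengths are sorted, we also have
$$
P_k\ge\sum_{r\ge1}T_{rL}\ge\frac{T_{>L}}{L}\ge\frac{T_{>M}}{M}.
$$
The terms $\psi(T_k,\lambda_k)$ are nonincreasing in $k$, and $L\ge M/2$. Hence
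$$
\sum_{k\le L}\psi(P_k,\lambda_k)\ge\frac12\max\Big\{\sum_{k\le M}\psi(T_k,\lambda_k),\ M\psi\Big(\frac{T_{>M}}M,\lambda_M\Big)\Big\}\ge\frac{\Psi(N,M)}4.\tag{11}
$$
Empty phases contribute nothing and are omitted.

**Numbers of candidates.** Let $n_k=2+\lfloor\frac14\sqrt{N/k}\rfloor$. Then
$$
\sum_{k\le L}(n_k-1)\le L+\tfrac12\sqrt{NL}<N,
$$
so there are enough experts to reveal $n_k-1$ new ones in each phase $k$. Moreover, $eN/k\le16e\,n_k^2\le n_k^8$, which gives $\ln n_k\ge\lambda_k/8$.

**The instance.** Let $\theta_0$ be the initial expert. At the start of phase $k$, the expert $\theta_{k-1}$ branches out $n_k-1$ children. It and these children are the candidates of the phase, and $\theta_k$ is drawn uniformly among them. All these draws are made before the game.

Throughout phase $k$, the candidates have the losses of Lemma 9, with $n=n_k$, $P=P_k$ and $\theta=\theta_k$. All other active experts have loss $1$. Experts to be revealed in later phases are represented by $\theta_k$ and copy its losses. Experts that are never revealed are represented by $\theta_0$ and copy its losses.

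For each fixed sequence $(\theta_k)$, every task is i.i.d., there are at most $M$ branching steps, and Assumption 2.1 holds with $\varepsilon=0$. The last expert in the sequence has the same losses as $\theta_k$ throughout phase $k$, so it has minimal mean loss in every task.

What the learner has seen when phase $k$ begins carries no information about which candidate is $\theta_k$. By Lemma 9 and (11), its regret averaged over $(\theta_k)$ is at least
$$
\frac1{20}\sum_{k\le L}\psi(P_k,\lambda_k/8)\ge\frac{\Psi(N,M)}{80\sqrt8}.
$$
Some fixed sequence attains this bound. ∎

### C.2. Proof of Theorem 7

We use two families of instances. In the first, losses do not depend on the predictor, and the representations follow the construction of Theorem 6. This forces regret $\Omega(\Psi(N_G,M_G))$.

In the second, for $N_H\ge2$, all representations are identical and all predictors are active from the first step. Task $k$ uses an independent copy of the instance in Lemma 9, with the predictors as candidates and $P=T_k$. This forces regret at least $\frac1{20}\sum_k\psi(T_k,\ln N_H)$. For $N_H=1$, this sum is zero.

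Both families have consecutive tasks and a representation that is optimal in every task. The larger of the two bounds is at least half their sum. ∎
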